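# Which Conductivity Is the Worst? Reliable Solution for a Quasilinear Heat Equation with an Uncertain Coefficient

Claude

*Autonomous unpublished manuscript*

In a steadily heated body, the smallest admissible conductivity gives the highest temperature. We ask what remains of this rule for the equation $u_t-\operatorname{div}(a(u)\nabla u)=f$ with zero initial and boundary values, where $a$ runs through a compact set of positive, uniformly Lipschitz functions that are constant on either side of a fixed interval. For an interior point $x_0$, we find the uniform closure of the functions $a\mapsto u(x_0,T)$ generated by smooth loads of arbitrary sign. It consists of all continuous $\Xi$ such that $\Xi(a)\le\Xi(a(\cdot+h))+h$ whenever $h>0$ and both coefficients are admissible. With nonnegative loads, the largest of finitely many interior mean temperatures approximates any continuous function of $a|_{[0,\infty)}$ after an increasing affine change of scale. Thus the worst conductivity can be placed near any admissible one. For a mean with a nonnegative weight and a nondegenerate band of coefficients, one conductivity is the worst for all nonnegative loads if and only if the weight is superharmonic.

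*Key Words:* quasilinear heat equation; reliable solution; uncertain data; Kirchhoff transformation; ensemble controllability.

## 1. INTRODUCTION: TRANSIENT MAXIMIZATION PROBLEM

A *reliable solution* in the sense of Hlaváček [7] maximizes a cost functional over all input data that cannot be ruled out. Chleboun [3] studied it for the equation $-(a(u)u')'=f$, with an uncertain conductivity $a$ and with local mean temperatures as the cost. He showed that the maximizing coefficient can often be named without computation. We examine whether this is still so before the body reaches a steady state.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with a smooth boundary, and let $T>0$. We denote by $u_a$ the solution of

$$u_t-\operatorname{div}(a(u)\nabla u)=f\quad\text{in }\Omega\times(0,T),\tag{1.1}$$

$$u=0\quad\text{on }\partial\Omega\times(0,T)\text{ and at }t=0.\tag{1.2}$$

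A *smooth load* is a function $f\in C_c^\infty(\Omega\times(0,T))$. The load never depends on $a$.

Given $0<m\le M$, $C_L>0$, and $T_{\rm l}\le0<T_{\rm r}$, let $\mathcal U^0$ be the set of functions $a:\mathbb R\to[m,M]$ that have Lipschitz constant at most $C_L$ and are constant on $(-\infty,T_{\rm l}]$ and on $[T_{\rm r},\infty)$. A *family* is a nonempty subset $\mathcal U$ of some $\mathcal U^0$ that is closed in the supremum norm $\|\cdot\|$. Families are compact. The main example is the admissible set of [3],

$$\mathcal U_{\rm ad}=\{a\in\mathcal U^0:\ a_{\min}\le a\le a_{\max}\},$$

where we assume $a_{\min},a_{\max}\in\mathcal U^0$ and $a_{\min}<a_{\max}$ everywhere.

For a functional $\Phi$, we put $\Psi(a)=\Phi(u_a(\cdot,T))$. The Transient Maximization Problem is to find

$$a^0\in\arg\max_{a\in\mathcal U_{\rm ad}}\Psi(a).\tag{1.3}$$

We consider point values, weighted means, and the functional used in [3],

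$$\Phi(v)=\max_{1\le j\le J}\,(\operatorname{meas}G_j)^{-1}\int_{G_j}v\,dx,\tag{1.4}$$

for nonempty open sets with $\overline{G_j}\subset\Omega$.

*Remark 1.1.* Let $A(\xi)=\int_0^\xi a$. The stationary temperature is $A^{-1}(z(x))$, where $z$ does not depend on $a$. As the load varies, the functions $a\mapsto u_a(x_0)$ therefore form a set with one real parameter. The worst coefficient is $a_{\min}$ if $z\ge0$. Otherwise it descends from $a_{\max}$ towards $a_{\min}$ as steeply as allowed [3, Remark 4.1]. ∎

Our question is *which functions of $a$ can occur as the cost in (1.3), and hence which conductivities can be the worst*. Theorem 2.1 identifies the nonnegative weights for which the stationary rule survives. Theorem 4.1 shows that, even under nonnegative loads, the interior temperature can depend on $a|_{[0,\infty)}$ in any continuous way, at a small amplitude. The main result, Theorem 5.1, answers the question completely for a point value and loads of both signs, with no restriction on the amplitude.

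Existence and approximation of reliable solutions, for parabolic problems too, are treated in [8], and schemes for (1.1) with an uncertain conductivity in [6]. Comparison of solutions with different nonlinearities goes back to Bénilan and Díaz [2]. Lemma 2.3 and the sufficiency part of Theorem 2.1 are of that type, and we claim no novelty for them. Identification results such as [4] show that measurements can distinguish two conductivities. Here one load must produce prescribed responses for all conductivities at once. This is a problem of ensemble control, and the use of polynomial approximation in the parameter is borrowed from that field [1, 10]. Those papers concern ordinary differential equations. We know of no such result in which the parameter is the nonlinearity of a diffusion equation.

## 2. KIRCHHOFF TRANSFORMATION

Equation (1.1) reads $u_t-\Delta A(u)=f$. In the proofs, a *load* is a smooth load together with finitely many *impulses*. An impulse $g\in L^\infty$ at a time $t\in(0,T)$ means $u(t+)=u(t-)+g$. We also consider the equation on $\mathbb R^d$ (the Cauchy problem) and on the circle $\mathbb R/\mathbb Z$.

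We use the following standard facts; see [9, Chaps. III and V] and [13].

**(P1)** Bounded data give a unique bounded weak solution, and the comparison principle holds. In particular, $|u|\le\|u(0)\|+\int\|f\|\,dt$, where each impulse contributes its supremum norm. On $\Omega$ and on the circle, solutions $u,v$ with the same coefficient and loads $f,g$ satisfy
$$\|u(t)-v(t)\|_{L^1}\le\|u(0)-v(0)\|_{L^1}+\int_0^t\|f-g\|_{L^1}\,ds.$$

**(P2)** If $|u|\le K$ and $|f|\le K/\tau$ during $(t-\tau,t)$, with no impulses, then the $C^\alpha$ seminorm of $u(t)$ is at most $CK\tau^{-\alpha/2}$. The constants $C$ and $\alpha>0$ are uniform over a family.

**(P3)** Where two solutions have the same coefficient and load, Kato's inequality $\partial_t|u-v|\le\Delta|A(u)-A(v)|$ holds in distributions.

By compactness and uniqueness, $u_a(\cdot,T)$ depends continuously on $a$, locally uniformly in $x$. All estimates below are uniform for $a$ in a family.

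**LEMMA 2.1.** *Let $u,v$ have the same coefficient and load in $Q\times(0,t)$, where $Q$ is a bounded open set, and let $|u-v|\le K$ there. Suppose that $Q'\subset Q$ has distance at least $r\ge\sqrt t$ from $\partial Q$. Then, for every positive integer $N$,*

$$\sup_{s\le t}\int_{Q'}|u-v|(s)\,dx\le C_N\Big(\int_Q|u-v|(0)\,dx+K\operatorname{meas}Q\,(t/r^2)^N\Big).$$

*Proof.* Take nested sets $Q'=Q_N\subset\dots\subset Q_0=Q$ and cut-off functions $\chi_i$, supported in $Q_i$, with $\chi_i=1$ on $Q_{i+1}$ and $|\Delta\chi_i|\le C_Nr^{-2}$. Let $e_i=\sup_{s\le t}\int_{Q_i}|u-v|$. Testing (P3) with $\chi_i$ gives
$$e_{i+1}\le\int_Q|u-v|(0)\,dx+C_Ntr^{-2}e_i.$$
We iterate this inequality. ∎

**LEMMA 2.2.** (i) *Let $X=L^1(\Omega)$ or $X=C_0(\Omega)$, and fix $g\in C_c^\infty(\Omega)$. Let the bounded function $u(0)$ belong to a fixed precompact subset of $X$. Let the load be $f_0+\rho'(t)g$, where $|f_0|\le K$, $\rho$ is smooth, $\rho(0)=0$, and $0\le\rho\le1$. Then*
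$$\|u(t)-u(0)-\rho(t)g\|_X\to0\quad\text{as }t\to0,$$
*uniformly in $a$, $u(0)$, $f_0$, and $\rho$. The same holds on the circle.*

(ii) *Any load in* (1.1)–(1.2) *can be replaced by a smooth one with an arbitrarily small change of $u_a(x,T)$, uniformly in $a$ and $x$. Nonnegativity of the load can be preserved.*

*Proof.* Let $v\in C_c^\infty(\Omega)$ and $V=v+\rho g+c$, with $c$ a constant. Then
$$\Delta A(V)=a(V)\Delta V+a'(V)|\nabla V|^2\tag{2.1}$$
is bounded independently of $a$, $\rho$, and $c$. Hence $v+\rho g\pm(\varepsilon+Ct)$ are a supersolution and a subsolution for a suitable $C$.

Choose $v$ from a finite $\varepsilon$-net of the precompact set. For $X=C_0(\Omega)$, comparison gives (i). For $X=L^1(\Omega)$, we apply comparison to the solution starting at $v$ and then use the $L^1$ estimate in (P1).

To prove (ii), replace each impulse by an $L^1$-close function from $C_c^\infty(\Omega)$ with the same bound, nonnegative if the impulse is. Then spread it over a short time. By (P1) and (i), the change of $u_a(T)$ is small in $L^1$; the required precompactness comes from (P2). Another use of (P2) makes the change uniformly small. ∎

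The Kirchhoff transform $A(u_a)$ now depends on $a$, but its time integral does so monotonically.

**LEMMA 2.3.** *Let $u_1,u_2$ solve* (1.1)–(1.2) *with coefficients $a_1,a_2$ and the same load. Put*
$$Z(t)=\int_0^t\big(A_2(u_2)-A_1(u_1)\big)\,ds,\qquad R=(A_2-A_1)(u_1).$$
*Then $\Delta Z=u_2-u_1$ and $|Z|\le T\sup|R|$. If $R\ge0$, then $Z\ge0$.*

*Proof.* The identity follows by integrating the equations in time. Since $Z_t$ and $\Delta Z$ are bounded and $Z$ vanishes on the parabolic boundary, $Z\in W_p^{2,1}$ for all $p<\infty$. Moreover,
$$Z_t=A_2(u_1+\Delta Z)-A_2(u_1)+R=\tilde a\,\Delta Z+R,$$
where $\tilde a(x,t)\in[m,M]$ is measurable. The maximum principle for strong solutions [11, Chap. VII] gives the remaining assertions. ∎

**THEOREM 2.1.** *Let $\Phi(v)=\int_\Omega\varphi v\,dx$, where $\varphi\in L^2(\Omega)$, $\varphi\ge0$, and $\varphi\not\equiv0$. The following are equivalent:*

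(i) *$\Delta\varphi\le0$ in distributions;*

(ii) *$a_{\min}$ solves* (1.3) *for every smooth load $f\ge0$;*

(iii) *some $a^0\in\mathcal U_{\rm ad}$ solves* (1.3) *for every smooth load $f\ge0$.*

*Proof.* Assume (i), and apply Lemma 2.3 with $a_1=a_{\min}$ and $a_2=a$. As $u_1\ge0$, we have $R\ge0$, so $Z=Z(T)\ge0$. Take smooth convex functions $\gamma_n$ that vanish near $0$ and satisfy $0\le\gamma_n'\le1$ and $\gamma_n'\to1$ on $(0,\infty)$. Each $\gamma_n(Z)$ is a nonnegative $H^2$ function with compact support. Therefore
$$0\ge\int_\Omega\varphi\,\Delta\gamma_n(Z)\ge\int_\Omega\varphi\,\gamma_n'(Z)\Delta Z\ \longrightarrow\ \int_\Omega\varphi\,\Delta Z=\Psi(a)-\Psi(a_{\min}).$$
Here we used $\Delta Z=0$ a.e. on $\{Z=0\}$. This proves (ii), which implies (iii).

Assume (iii). By Lemma 2.2, $a^0$ is also the worst coefficient for an impulse $\delta\psi\ge0$ at time $T-\tau$. Let $\psi$ belong to $C_c^\infty(\Omega)$ or be the first eigenfunction of the Dirichlet Laplacian $\Delta_D$. By (2.1), $\delta e^{a(0)t\Delta_D}\psi$ satisfies the equation up to $O(\delta^2)$. Letting $\delta\to0$, we see from (P1) that $a^0(0)$ maximizes
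$$c\mapsto\int_\Omega\varphi\,e^{c\tau\Delta_D}\psi\,dx\quad\text{over }[a_{\min}(0),a_{\max}(0)].$$
For the eigenfunction, this function is strictly decreasing. If (i) fails, there is a test function $\psi\ge0$ with $\int\varphi\Delta\psi>0$, and the function is then strictly increasing for small $\tau$. The number $a^0(0)$ cannot be both endpoints. ∎

*Remark 2.1.* Under (i), the rule of [3] for loads of both signs survives too. Given $a\in\mathcal U_{\rm ad}$, define $\hat a(\xi)=\max\{a_{\min}(\xi),a(0)-C_L\xi\}$ on $[0,T_{\rm r}]$ and $\hat a(\xi)=\min\{a_{\max}(\xi),a(0)-C_L\xi\}$ on $[T_{\rm l},0]$. Then $\hat A\le A$, and the above argument gives $\Psi(\hat a)\ge\Psi(a)$. ∎

## 3. PERIODIC HEATING PROGRAMS

Under a nonnegative load, the values of $a$ at negative temperatures play no role. In this section and the next, we therefore take a family $\mathcal U$ with $T_{\rm l}=0$. We write $a_{\rm r}=a(T_{\rm r})$.

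A *program* $P$ consists of a duration $S$ and finitely many nonnegative impulses on the circle at times in $[0,S)$. Let $U_a$ solve $U_s=A(U)_{yy}$ with these impulses, starting from zero. We define
$$\Lambda_P(a)=\int_0^S\!\!\int_0^1A(U_a)\,dy\,ds.$$
Idle time at the beginning does not change $\Lambda_P$, so finitely many programs can be given a common duration. Let $\mathcal L$ be the closed linear span of all the $\Lambda_P$ in $C(\mathcal U)$.

**LEMMA 3.1.** *The space $\mathcal L$ contains every $\Xi\in C(\mathcal U)$ that vanishes at the constant members of $\mathcal U$. Consequently, the functions $\Lambda_P$ and the powers $a_{\rm r}^n$, $n\ge0$, span a dense subspace of $C(\mathcal U)$.*

*Proof. Step 1.* For every program and every bounded $g\ge0$,
$$\Big(a\mapsto\int_0^1A(U_a(S)+g)\,dy\Big)\in\mathcal L.\tag{3.1}$$
Indeed, let $P'$ be $P$ followed by the impulse $g$ and a waiting time $\eta$. By (P2) and Lemma 2.2(i), $(\Lambda_{P'}-\Lambda_P)/\eta$ converges uniformly to this function as $\eta\to0$.

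*Step 2.* We let a small ripple decay at several successive temperatures. Fix $0<\xi_1<\dots<\xi_n=\xi<\xi'$ and $\sigma_1,\dots,\sigma_n>0$. Apply the impulse $\xi_1+\delta\cos2\pi y$, where $0\le\delta\le\xi_1$, and wait for time $\sigma_1$. For $i=2,\dots,n$, apply the constant impulse $\xi_i-\xi_{i-1}$ and wait for time $\sigma_i$.

By (2.1), the function $\xi_i+\delta e(s)\cos2\pi y$ satisfies the equation up to $O(\delta^2)$ if $e'=-4\pi^2a(\xi_i)e$. Hence (P1) gives, in $L^1$,
$$U_a(S)=\xi+\delta E(a)\cos2\pi y+O(\delta^2),\qquad E(a)=\exp\Big(-4\pi^2\sum_i\sigma_ia(\xi_i)\Big).$$
Choose $g=\xi'-\xi$ where $\cos2\pi y<0$, and $g=0$ elsewhere. The function in (3.1) becomes
$$\tfrac12\big(A(\xi)+A(\xi')\big)+\frac\delta\pi\big(a(\xi)-a(\xi')\big)E(a)+O(\delta^2).$$
Subtracting the case $\delta=0$, dividing by $\delta$, and letting $\delta\to0$, we obtain $(a(\xi')-a(\xi))E(a)\in\mathcal L$. By closedness, $\sigma_i=0$ is allowed as well.

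For fixed $\xi$, the functions $E$ span an algebra that contains the constants and separates the restrictions $a|_{[0,\xi]}$. The Stone–Weierstrass theorem yields
$$\big(a(\xi')-a(\xi)\big)\,H\big(a|_{[0,\xi]}\big)\in\mathcal L\quad\text{for every continuous }H.\tag{3.2}$$

*Step 3.* Let $\Pi(a)$ be a polynomial in the values of $a$ at finitely many points of $[0,T_{\rm r}]$. Take a partition $0=\xi_0<\dots<\xi_N=T_{\rm r}$ containing these points, and put $a^{(i)}(\xi)=a(\min\{\xi,\xi_i\})$. Taylor's formula and the Lipschitz bound give
$$\Pi(a^{(i+1)})-\Pi(a^{(i)})=\big(a(\xi_{i+1})-a(\xi_i)\big)H_i\big(a|_{[0,\xi_i]}\big)+O\big((\xi_{i+1}-\xi_i)^2\big),$$
where the $H_i$ are continuous and uniformly bounded. We sum over $i$ and refine the partition. The remainders and the term $i=0$ disappear in the limit. By (3.2), $\Pi(a)-\Pi(a^{(0)})$ belongs to $\mathcal L$. Note that $a^{(0)}$ is a constant function.

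Let $\Xi$ vanish at the constant members of $\mathcal U$. Extended by zero, it is continuous on the union of $\mathcal U$ and the constants in $[m,M]$. Approximating it there by polynomials $\Pi$, we get $\Xi\in\mathcal L$.

For a general $\Xi$, choose $p\in C([m,M])$ with $p(c)=\Xi(c)$ for all constants $c\in\mathcal U$. Then $\Xi-p(a_{\rm r})\in\mathcal L$, and $p$ is a uniform limit of polynomials. ∎

Next, we run several programs side by side on a small scale.

**LEMMA 3.2.** *Let $P_1,\dots,P_k$ be programs. Let $\lambda_j\in C^1(\overline\Omega)$ satisfy $\lambda_j\ge0$ and $\sum\lambda_j\le1$, and put $\zeta_a=\sum_j\Lambda_{P_j}(a)\lambda_j$. There is a constant $K$ with the following property. For all small $\ell>0$ and all $t_1\in[T/2,T]$, there are nonnegative impulses before $t_1$, with sum $F$, such that*
$$u_a(t_1)=F+\Delta Z_a,\qquad 0\le F,\,u_a\le K,\qquad0\le Z_a\le K\ell^2,\tag{3.3}$$
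$$\Big|\int_\Omega(\ell^{-2}Z_a-\zeta_a)\psi\,dx\Big|\le K\ell^{1/4}\|\psi\|_{C^1}\qquad\forall\psi\in C^1(\overline\Omega),\tag{3.4}$$
*where $Z_a=\int_0^{t_1}A(u_a)\,dt$. The same holds for the Cauchy problem, with the impulses extended by zero.*

*Proof.* Let $S$ be a common duration, and put $t_0=t_1-\ell^2S$. Take a grid of cubes of side $\ell^{1/2}$. Cut each cube $Q\subset\Omega$, with center $x_Q$, into slabs of volume fractions $\lambda_j(x_Q)$ and a remaining slab. If $P_j$ has an impulse $g$ at time $s$, apply $g(x_1/\ell)$ in the $j$th slab at time $t_0+\ell^2s$. Apply no load elsewhere.

The number of impulse times and the sizes of the impulses are bounded independently of $\ell$. Thus (P1) and integration in time give (3.3).

In the $j$th slab, compare $u_a$ with the solution $U_a(x_1/\ell,(t-t_0)/\ell^2)$ of $P_j$. In the remaining slab, compare it with zero. We use Lemma 2.1 with $r=\ell^{3/4}$ and $N=1$. The points within distance $r$ of the faces of a slab make up a fraction $O(\ell^{1/4})$ of $Q$. Hence the $L^1$ difference over each slab is $O(\ell^{1/4})\operatorname{meas}Q$ throughout $[t_0,t_1]$. Incomplete periods make up a fraction $O(\ell^{1/2})$. It follows that
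$$\int_Q\ell^{-2}Z_a\,dx=\big(\zeta_a(x_Q)+O(\ell^{1/4})\big)\operatorname{meas}Q.$$
The cubes cover $\Omega$ up to measure $O(\ell^{1/2})$. Freezing $\psi$ and $\zeta_a$ on each cube and summing, we obtain (3.4). ∎

## 4. LOCAL MEAN TEMPERATURES

**THEOREM 4.1.** *Let $\mathcal U$ be a family with $T_{\rm l}=0$, let $\omega\subset\Omega$ be compact, and let $w\in C(\mathcal U\times\omega)$ and $\varepsilon>0$. There is a constant $\theta$ such that, for every sufficiently small $\delta>0$, some smooth load $f\ge0$ gives*
$$|u_a(x,T)-\theta-\delta w(a,x)|\le\varepsilon\delta\qquad\forall a\in\mathcal U,\ x\in\omega.\tag{4.1}$$
*If impulses are allowed, the same holds for the Cauchy problem, with a load vanishing outside $\Omega$.*

*Proof.* By Lemma 3.1 and the Weierstrass theorem, it suffices to treat
$$w(a,x)=\sum_{j=1}^k\Lambda_{P_j}(a)\,w_j(x)+\sum_{n=0}^{n_0}a_{\rm r}^n\,\tilde w_n(x),$$
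where $w_j$ and $\tilde w_n$ are polynomials. Choose polynomials $q_j,\tilde q_n$ with $\Delta q_j=w_j$, $q_j>0$ on $\overline\Omega$, and $\Delta^n\tilde q_n=\tilde w_n$. Put $\lambda_j=cq_j$, where $c>0$ is so small that $\sum\lambda_j\le1$.

Fix $\gamma>0$ with $\gamma(d+3)\le1/4$ and $\gamma n_0\le1$. Define $\ell$, $\tau$, and $t_1$ by
$$\delta=c\ell^2,\qquad\tau=\ell^\gamma,\qquad t_1=T-\tau.$$
Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on a neighborhood $Q$ of $\omega$. Finally, fix distinct $s_0,\dots,s_{n_0}\in[1/2,1)$, and solve the Vandermonde systems
$$\sum_i\beta_{ni}s_i^p=\begin{cases}n!&\text{if }p=n,\\0&\text{if }p\ne n,\end{cases}\qquad0\le n,p\le n_0.\tag{4.2}$$

The load has three parts:

(a) the impulses of Lemma 3.2;

(b) the impulse $\theta_0-F$ at time $t_1$, where $\theta_0=K+T_{\rm r}$;

(c) the impulses $1+\delta\chi\sum_n\beta_{ni}\tau^{-n}\tilde q_n$ at the times $T-s_i\tau$.

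All are nonnegative for small $\ell$. Part (b) gives $u_a(t_1+)=\theta_0+\Delta Z_a$ in $\Omega$, and $\Delta Z_a\ge-K$ by (3.3).

Let $v_a$ solve $v_t=a_{\rm r}\Delta v$ on $\mathbb R^d$, starting from $\theta_0+\chi\Delta Z_a$ at time $t_1$, with the impulses (c) acting on all of $\mathbb R^d$. Since $v_a\ge T_{\rm r}$, it also solves the equation with the coefficient $a$. In $Q$, it has the same initial values and load as $u_a$. By Lemma 2.1, $u_a(T)-v_a(T)$ is $O(\tau^N)$ in $L^1$ near $\omega$, for every $N$. Its Hölder seminorm is $O(\tau^{-\alpha/2})$ by (P2). Interpolation gives
$$\max_\omega|u_a(T)-v_a(T)|=o(\delta).\tag{4.3}$$

It remains to compute $v_a(T)$. Let $\Gamma$ be the kernel of $e^{a_{\rm r}\tau\Delta}$. We apply (3.4) to $\psi(y)=\Delta_y\big(\chi(y)\Gamma(x-y)\big)$, whose $C^1$ norm is $O(\tau^{-(d+3)/2})=O(\ell^{-1/8})$. On $\omega$, this gives
$$e^{a_{\rm r}\tau\Delta}(\chi\Delta Z_a)=\ell^2\Big(e^{a_{\rm r}\tau\Delta}(\chi\Delta\zeta_a)+O(\ell^{1/8})\Big)=\delta\sum_j\Lambda_{P_j}(a)w_j+o(\delta).$$
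By Taylor's formula in time and (4.2), we also have, on $\omega$,
$$\tau^{-n}\sum_i\beta_{ni}\,e^{a_{\rm r}s_i\tau\Delta}(\chi\tilde q_n)=a_{\rm r}^n\tilde w_n+O(\tau).$$
Thus $v_a(T)=\theta+\delta w+o(\delta)$ on $\omega$, with $\theta=\theta_0+n_0+1$. Together with (4.3), this proves the assertion for loads with impulses. Lemma 2.2(ii), applied for fixed $\delta$, provides a smooth load. ∎

**COROLLARY 4.1.** *Let $T_{\rm l}=0$, and let $\Phi$ be given by* (1.4). *For every $\Xi\in C(\mathcal U_{\rm ad})$ and $\varepsilon>0$, there are a smooth load $f\ge0$ and numbers $\theta$ and $\delta>0$ such that*
$$\|\Psi-\theta-\delta\,\Xi\|\le\varepsilon\delta.\tag{4.4}$$
*In particular, for every $a^*\in\mathcal U_{\rm ad}$, some smooth load $f\ge0$ places all solutions of* (1.3) *within distance $2\varepsilon$ of $a^*$.*

*Proof.* Take $\omega=\bigcup\overline{G_j}$ and $w(a,x)=\Xi(a)$. For the last assertion, take $\Xi(a)=-\|a-a^*\|$. ∎

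For smooth weights vanishing on the boundary, there is nothing between this behavior and the stationary rule.

**THEOREM 4.2.** *Let $T_{\rm l}=0$ and $\Phi(v)=\int_\Omega\varphi v\,dx$, where $\varphi\in C^2(\overline\Omega)$, $\varphi\ge0$, and $\varphi=0$ on $\partial\Omega$. If $\Delta\varphi\le0$, then $a_{\min}$ solves* (1.3) *for every smooth load $f\ge0$. Otherwise, for every $a^*\in\mathcal U_{\rm ad}$ and every neighborhood of $a^*$, some smooth load $f\ge0$ places all solutions of* (1.3) *in that neighborhood.*

*Proof.* The first case follows from Theorem 2.1. In the second, $\Delta\varphi$ takes both signs, by the maximum principle. Given programs $P_j$ and real numbers $b_j$, we can therefore choose $\lambda_j$ as in Lemma 3.2 with $\int\lambda_j\Delta\varphi=cb_j$ for some $c>0$. With $t_1=T$, (3.3) and (3.4) give
$$\Psi(a)=\int_\Omega\varphi F+\int_\Omega Z_a\Delta\varphi=\int_\Omega\varphi F+c\ell^2\Big(\sum_jb_j\Lambda_{P_j}(a)+o(1)\Big).$$
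Here $\Delta\varphi$ was approximated uniformly by $C^1$ functions. In view of Lemma 2.2(ii), (4.4) can be achieved for every $\Xi\in\mathcal L$.

The convex set $\mathcal U_{\rm ad}$ contains a nonconstant function, so its nonconstant members form a dense, relatively open subset. Take a continuous $\Xi\ge0$, $\Xi\not\equiv0$, supported in the intersection of this subset with the given neighborhood. It belongs to $\mathcal L$ by Lemma 3.1, and (4.4) with $2\varepsilon<\max\Xi$ proves the assertion. ∎

*Remark 4.1.* Let $\mathcal K$ be a nonempty proper closed subset of $\mathcal U_{\rm ad}$, such as a finite list of trial coefficients or the ramps of Remark 2.1. Corollary 4.1 with $\Xi=\operatorname{dist}(\cdot,\mathcal K)$ gives a load for which $\max_{\mathcal K}\Psi-\min\Psi$ is an arbitrarily small fraction of $\max\Psi-\min\Psi$. ∎

*Remark 4.2.* The factor $\delta$ in (4.1) cannot be dropped in general. For $\psi\in C_c^\infty(\Omega)$, Lemma 2.3 gives
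$$\Big|\int_\Omega\psi\,(u_{a_2}-u_{a_1})(T)\,dx\Big|\le T\,\|A_2-A_1\|\,\|\Delta\psi\|_{L^1}$$
for all loads. The right-hand side is finite if $a_1$ and $a_2$ agree outside $[T_{\rm l},T_{\rm r}]$. This bound says nothing about point values. ∎

## 5. POINTWISE VALUES

Now let $\mathcal U$ be any family, and fix $x_0\in\Omega$. Let $\mathcal R$ be the closure in $C(\mathcal U)$ of the functions $a\mapsto u_a(x_0,T)$ generated by smooth loads of arbitrary sign. By Lemma 2.2(ii), allowing impulses does not enlarge $\mathcal R$.

We shall accumulate the small effects of Theorem 4.1 over many nested scales. If the temperature near $x_0$ has already reached $\Xi(a)$, a further load acting on a much smaller scale meets the shifted coefficient
$$\pi_\Xi a=a\big(\cdot+\Xi(a)\big).$$

**LEMMA 5.1.** *Let $\Xi\in\mathcal R$, $W\in C(\pi_\Xi\,\mathcal U)$, and $\varepsilon>0$. For every sufficiently small $\delta>0$, there is $\Xi'\in\mathcal R$ with*
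$$\|\Xi'-\Xi-\delta\,W\circ\pi_\Xi\|\le\varepsilon\delta.$$

*Proof.* First, $\mathcal R$ is invariant under adding a constant $c$. This follows from Lemma 2.2(i) if we add a load $c\rho'(t)\chi(x)$, where $\chi\in C_c^\infty(\Omega)$, $\chi(x_0)=1$, and $\rho$ rises from $0$ to $1$ shortly before $T$.

Next, let $g$ be a load of bounded support for the Cauchy problem on $(0,T)$. Let $v_b$ be the corresponding solution with coefficient $b$ and zero initial value. We claim that
$$\Xi\in\mathcal R\quad\Longrightarrow\quad\big(a\mapsto\Xi(a)+v_{\pi_\Xi a}(0,T)\big)\in\mathcal R.\tag{5.1}$$
The new function depends continuously on $\Xi$. We may therefore assume that $\Xi(a)=u_a(x_0,T)$ for a smooth load $f$. Introduce the variables
$$x=x_0+ry,\qquad t=T-r^2(T-s).$$
For small $r$, the load $f$ vanishes when $s\ge0$. Add to $f$ the load that equals $g$ in the rescaled equation.

In the variables $(y,s)$, the resulting solutions are bounded uniformly in $a$ and $r$. At $s=0$, they converge to $\Xi(a)$ as $r\to0$, uniformly in $a$ and locally uniformly in $y$. We compare them with $\Xi(a)+v_{\pi_\Xi a}$, which solves the equation with coefficient $a$ and load $g$. Apply Lemma 2.1 to the balls $B_{L/2}\subset B_L$, with $2N>d$. Letting first $r\to0$ and then $L\to\infty$, we obtain convergence in $L^1_{\rm loc}$ at $s=T$, uniformly in $a$. By (P2), the values at $y=0$ converge too. This proves (5.1).

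Subtracting a constant from $\Xi$ shifts all members of $\pi_\Xi\,\mathcal U$ by the same amount, so it does not affect the assertion. We may thus assume $\Xi\le T_{\rm l}$. Then $\pi_\Xi\,\mathcal U$ is a family whose members are constant on $(-\infty,0]$. Theorem 4.1 for the Cauchy problem, with $\omega=\{0\}$ in the unit ball, gives a load $g$ such that
$$|v_b(0,T)-\theta-\delta W(b)|\le\varepsilon\delta\qquad\forall b\in\pi_\Xi\,\mathcal U.$$
We apply (5.1) and subtract $\theta$. ∎

Two difficulties remain. The permitted step $\delta$ depends on $\Xi$, and $\pi_\Xi$ need not be injective. For the first, we use Ekeland's principle [5] in the following form. Let $\mathcal J$ be continuous and bounded below on a complete metric space, let $p_0$ be a point, and let $\sigma>0$. Then there is $p$ such that $\mathcal J(p)\le\mathcal J(p_0)$ and $\mathcal J(p')\ge\mathcal J(p)-\sigma\operatorname{dist}(p,p')$ for all $p'$. The second difficulty is the source of condition (5.2).

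**THEOREM 5.1.** *Let $\mathcal U$ be a family. A function $\Xi^*\in C(\mathcal U)$ is a uniform limit of functions $a\mapsto u_a(x_0,T)$, generated by smooth loads of arbitrary sign, if and only if*
$$\Xi^*(a)\le\Xi^*(\tilde a)+h\quad\text{whenever }a,\tilde a\in\mathcal U,\ h>0,\ \tilde a=a(\cdot+h).\tag{5.2}$$

*Proof.* If $\tilde a=a(\cdot+h)$, then $u_{\tilde a}+h$ solves (1.1) with the coefficient $a$ and with initial and boundary values $h>0$. Hence $u_a\le u_{\tilde a}+h$, and (5.2) is necessary.

Conversely, assume (5.2), and fix $\eta\in(0,1)$. We shall find an element of $\mathcal R$ within $2\eta$ of $\Xi^*$.

*Step 1.* Lemma 5.1 with $\Xi=0$ gives $\mu_0\in(0,1)$ and $Y_0$ such that $\mu_0Y_0\in\mathcal R$ and $\|Y_0-\Xi^*\|\le\eta$. The set
$$\mathcal M=\{(\mu,Y)\in[\mu_0,1]\times C(\mathcal U):\ \mu Y\in\mathcal R\}$$
is complete for the distance $|\mu-\mu'|+\|Y-Y'\|$. Put
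$$\mathcal J(\mu,Y)=\|Y-\Xi^*\|-\eta\mu,\qquad B=\|\Xi^*\|+2,\qquad D=1+\frac{2B+1}{\mu_0}.$$
Let $(\mu,Y)$ be given by Ekeland's principle with $p_0=(\mu_0,Y_0)$ and $\sigma=\eta/(4D)$. Then
$$e:=\|Y-\Xi^*\|\le2\eta,\qquad\|Y\|\le B.$$
It suffices to prove $\mu=1$. Suppose that $\mu<1$.

*Step 2.* Write $\pi=\pi_{\mu Y}$, and introduce the compact sets
$$K_\pm=\{a\in\mathcal U:\ Y(a)-\Xi^*(a)=\pm e\}.$$
We claim that
$$a_\pm\in K_\pm,\quad\pi a_+=\pi a_-\quad\Longrightarrow\quad Y(a_-)\le Y(a_+).\tag{5.3}$$
Otherwise, $h=\mu\big(Y(a_-)-Y(a_+)\big)$ is positive and $a_+=a_-(\cdot+h)$. But
$$\Xi^*(a_-)-\Xi^*(a_+)=h/\mu+2e>h,$$
which contradicts (5.2).

Put $\varepsilon=\eta\mu_0/6$. For $L>0$, define
$$W(b)=\max\Big\{-B,\ \max_{a\in K_-}\big(Y(a)-L\|b-\pi a\|\big)\Big\},$$
with $W=-B$ if $K_-$ is empty. This function is continuous, $|W|\le B$, and $W\circ\pi\ge Y$ on $K_-$.

For large $L$, we also have $W\circ\pi\le Y+\varepsilon$ on $K_+$. Indeed, if this failed along a sequence $L\to\infty$, there would be pairs $a_\pm\in K_\pm$ with $Y(a_-)>Y(a_+)+\varepsilon$ and $\|\pi a_+-\pi a_-\|\le2B/L$. A limit pair would contradict (5.3). We fix such a large $L$.

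*Step 3.* Apply Lemma 5.1 to $\Xi=\mu Y$. For small $\delta$, we obtain $(\mu+\delta,Y')\in\mathcal M$ with
$$Y'-Y=\frac\delta{\mu+\delta}\,(W\circ\pi-Y+R),\qquad\|R\|\le\varepsilon.$$
The distance of this point from $(\mu,Y)$ is at most $D\delta$.

The open set $\{W\circ\pi-Y<2\varepsilon\}$ contains $K_+$, and on it $Y'-\Xi^*\le e+3\varepsilon\delta/\mu_0$. On its compact complement, $Y-\Xi^*$ stays a positive distance below $e$. The same bound therefore holds there if $\delta$ is small. The corresponding lower bound follows in the same way from the set $\{W\circ\pi-Y>-2\varepsilon\}$, which contains $K_-$. Thus
$$\|Y'-\Xi^*\|\le e+\eta\delta/2.$$
Consequently, $\mathcal J$ decreases by at least $\eta\delta/2$. Ekeland's inequality permits a decrease of at most $\sigma D\delta=\eta\delta/4$. This contradiction shows that $\mu=1$. ∎

The highest temperature of the body, which is the motivating cost in [3], behaves in the same way up to an additive constant.

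**COROLLARY 5.1.** *Let $\Xi^*\in C(\mathcal U)$ satisfy* (5.2), *and let $\varepsilon>0$. There are a smooth load, possibly of both signs, and a constant $\theta$ such that*
$$\Big|\max_{\overline\Omega\times[0,T]}u_a-\theta-\Xi^*(a)\Big|\le3\varepsilon\qquad\forall a\in\mathcal U.$$

*Proof.* Take a smooth load with $|u_a(x_0,T)-\Xi^*(a)|\le\varepsilon$, and put $\theta=2\sup_{a,x,t}|u_a|$. By (P2), there is a neighborhood of $x_0$ on which $|u_a(\cdot,T)-u_a(x_0,T)|\le\varepsilon$ for all $a$. Choose $\chi\in C_c^\infty(\Omega)$ supported there, with $0\le\chi\le1=\chi(x_0)$.

Add the load $\theta\rho'(t)\chi$, where $\rho$ rises from $0$ to $1$ inside a short interval $(T-\tau,T)$. By Lemma 2.2(i), the new solution is within $\varepsilon$ of $u_a(\cdot,T)+\theta\rho\chi$ during that interval. Before it, the solution is at most $\theta/2\le\theta+u_a(x_0,T)$. Its maximum therefore differs from $\theta+u_a(x_0,T)$ by at most $2\varepsilon$. ∎

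*Remark 5.1.* The loads in Sections 4 and 5 oscillate rapidly, and we give no bound on their size or number of scales. The results rule out selection rules valid for all loads. They do not rule out such rules for restricted classes, for example for slowly varying loads. ∎

## 6. EXAMPLES

We use the admissible set of [3, Example 5.2]: $a_{\min}=4$, $a_{\max}=10.1$, $T_{\rm l}=-5$, $T_{\rm r}=5$, and $C_L=1$.

*Example 6.1.* Since $\|a-a(\cdot+h)\|\le h$, the function $\Xi^*(a)=-\|a-a^*\|$ satisfies (5.2) for every $a^*\in\mathcal U_{\rm ad}$. A suitable load thus makes $-u_a(x_0,T)$ equal, to any accuracy, to the distance of the conductivity from a prescribed one.

A continuous shift-invariant function satisfies (5.2) at every amplitude. Take $\Xi^*(a)=1000(\max a-\min a)$. We obtain a load for which every constant admissible conductivity gives $|u_a(x_0,T)|<1$, whereas every admissible conductivity attaining both bounds gives $u_a(x_0,T)>6000$.

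*Example 6.2.* Even for nonnegative loads, $a_{\min}$ can underestimate the highest temperature by an arbitrary factor. The mechanism is linear. It is related to the dependence of boundary regularity on the diffusivity found by Petrowsky [12].

Fix a smooth $g\not\equiv0$, $0\le g\le1$, supported in $B_1\times(-2,-1)$. For $t\le0$, let $V_c$ solve
$$V_t-c\Delta V=g(x-Le_1,t)\quad\text{on }\mathbb R^d,\qquad V=0\ \text{ for }t\le-2.$$
Then $0\le V_c\le1$. Put $p=V_4(0,0)$ and $p'=V_{10.1}(0,0)$. Comparison of the two Gaussian kernels shows that $p'/p\to\infty$ as $L\to\infty$.

The set $\{V_4\ge2p\}$ is compact and omits the origin. Let $N=\lceil1/p\rceil$. Choose small scales $r_1>\dots>r_N$ for which the images of this set under $(x,t)\mapsto(r_jx,r_j^2t)$ are disjoint. Take
$$f(x,t)=\sum_{j=1}^Nr_j^{-2}\,g\Big(\frac{x-x_0}{r_j}-Le_1,\ \frac{t-T}{r_j^2}\Big).$$
At each point, at most one rescaled copy of $V_4$ exceeds $2p$. By comparison,
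$$u_{a_{\min}}\le1+2Np\le5\quad\text{in }\Omega\times(0,T].$$
For small $r_1$, the boundary changes each term arbitrarily little. Hence $u_{a_{\max}}(x_0,T)\ge Np'/2\ge p'/(2p)$, which is as large as we wish.
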